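# On the optimal noise level of private graph representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy aggregation (NAG) protects the edges of a graph by normalizing messages and adding Gaussian noise in every layer of a graph neural network. The guarantee of Wu et al. (NeurIPS 2024) requires noise comparable to the weights, yet their similarity-based edge reconstruction attack (SERA) fades at much lower noise as the dimension $d$ grows. This paper determines how far the guarantee can be improved when only the final representations are released. For mean aggregation with at least two layers, weights of norm at most one and maximum degree $\Delta$, noise of order $\min\{1,(\Delta/d)^{1/4}\}$ is necessary and sufficient. This holds against an adversary who knows the features, the weights and all other edges. For GCN and sum aggregation, a three-node example rules out any gain from $d$. Finally, at the critical noise level and with at least three layers, we compute the limiting ROC curves of the optimal attack and of SERA on every bounded-degree graph.

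## 1 Introduction

Node representations produced by graph neural networks (GNNs) can reveal the edges of the input graph. Wu et al. [1] proved that SERA, which thresholds the similarity of two representations, reconstructs sparse random graphs. They also analyzed NAG as a defense. For $L$ layers with weights $W_l$ and noise scale $\sigma$, their Theorem 6.1 bounds the leakage of an edge by a multiple of $\sum_l\|W_l\|_{\rm op}^2/\sigma^2$.

This bound does not involve the dimension $d$, although the experiments in [1, Section 7.3] depend strongly on it. As $d$ grows, SERA weakens at noise levels where the bound is vacuous. Wu et al. suggest that the signal-to-noise ratio falls with $d$, and they question the value of SERA as a privacy auditing tool. Either a stronger attack exists at these noise levels, or wide networks are more private than the bound shows.

We decide between these possibilities for the architecture of [1], with its normalization and ReLU unchanged. Our findings are as follows.

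(i) **Privacy from width.** With mean aggregation and $s=\max_l\|W_l\|_{\rm op}/\sigma$ at most a small multiple of $\sqrt d$, the bound $Ls^2$ can be replaced by $O(\min\{s^2,\Delta s^4/d\})$. The result covers all graphs, features, weights and adversaries, and it yields edge differential privacy.

(ii) **Limits of the improvement.** An attack on a star attains this rate throughout its range. For GCN and sum aggregation, the leakage can be of order $s^2$ however large $d$ is.

(iii) **Exact power of SERA.** When $s$ is of order $d^{1/4}$, we give closed formulas for the optimal attack and for SERA. SERA is optimal up to a degree-dependent factor when the last weight matrix is well conditioned. Otherwise it can miss an almost complete leak.

## 2 Related works

### 2.1 Edge reconstruction and noisy aggregation

Similarity attacks were studied empirically in [2, 3] and theoretically in [1]. NAG was developed in [4, 5]. Its analyses in [1, 4, 5], and recently in [6], compose one Gaussian mechanism per layer. They therefore also protect the hidden layers, which a SERA adversary never sees.

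### 2.2 Privacy amplification by hidden randomness

Hiding the iterates of a contractive noisy iteration improves privacy [7], though hiding iterates does not help in general [8]. Zheng et al. [9] brought this idea to GNNs with specially designed contractive layers. Their privacy cost stays bounded as the depth grows, but it does not fall below the cost of one layer and does not improve with $d$. Our treatment of the early layers is a contraction argument in this tradition. To our knowledge, the decay in $d$ and the exact limits are new.

The closest mechanism appears in Pierquin et al. [10]. They show that evaluating a private linear model on hidden Gaussian inputs turns a mean shift into a less visible variance shift. In NAG, the previous layer supplies the hidden input, and other nodes of an arbitrarily large graph partly reveal it. The scale $d^{1/4}$ is the classical threshold for detecting a shift in an unknown direction [11]. Our exact limit uses the method of identifying a likelihood ratio from its second moment [12, 13].

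## 3 Preliminaries

**Setup and notations.** Let $G$ be a finite undirected graph with adjacency matrix $A$, degree matrix $D$ and features $H^{(0)}=X\in\mathbb R^{n\times d}$. Following [1, Appendix B.3], NAG computes

$$
H_x^{(l)}=\mathrm{ReLU}\Big(\sum_w P_{xw}\frac{W_lH_w^{(l-1)}}{\|H_w^{(l-1)}\|}+\sigma\xi_x^{(l)}\Big),\qquad 1\le l\le L. \tag{1}
$$

Here $W_l\in\mathbb R^{d\times d}$, the $\xi_x^{(l)}$ are independent $N(0,I_d)$ vectors, and $0/0=0$. Unless stated otherwise we use mean aggregation, $P=(D+I)^{-1}(A+I)$. GCN aggregation uses $(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$, and sum aggregation uses $A+I$.

Write $s_l=\|W_l\|_{\rm op}/\sigma$, and let $\Phi$ be the standard normal distribution function. The letters $c,C$ denote positive universal constants that may change between lines. The universal constants $c_0$ and $d_0$ are sufficiently small and sufficiently large, respectively.

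**Threat model.** Let $G_1$ be $G_0$ with one added edge $uv$, and let $P_0,P_1$ be the aggregation matrices. The adversary knows $G_0,G_1,X,\sigma$ and the weights. It sees $H^{(L)}$ at every node and must decide which graph was used.

Let $\mathrm{TV}$ be the total variation distance between the two laws of $H^{(L)}$, and define the *leakage* $\mathcal E=-\log(1-\mathrm{TV}^2)$. The smallest possible sum of the false positive and false negative rates is then exactly $1-\sqrt{1-e^{-\mathcal E}}$. For the three aggregations above, [1, Theorem 6.1] states that

$$
\mathcal E\le\sum_{l=1}^L s_l^2. \tag{2}
$$

Two laws are *$(\varepsilon,\delta)$-indistinguishable* if the probability of any event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. Edge differential privacy requires this for all neighboring graphs in the class considered.

## 4 NAG against arbitrary adversaries

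Let $\rho$ be the largest column sum in $P_0$ and $P_1$. If both graphs have all degrees in $[\Delta_{\min},\Delta]$, then $1\le\rho\le(\Delta+1)/(\Delta_{\min}+1)$. In particular, $\rho=O(1)$ for nearly regular graphs of any density.

**Theorem 4.1.** *Assume that $L\ge2$, $d\ge d_0$ and $s_l\le c_0\sqrt d$ for all $l$. Put*

$$
s=\max\{s_{L-1},s_L\},\qquad \Lambda=\min\Big\{s^2,\ \frac{\rho s^4}{d}\Big\}.
$$

*Then $\mathcal E\le C\Lambda$. Moreover, for every $\delta\in[e^{-cd},e^{-1}]$, the two laws of $H^{(L)}$ are $(\varepsilon,\delta)$-indistinguishable with*

$$
\varepsilon=C\big(\Lambda+\sqrt{\Lambda\log(1/\delta)}\big).
$$

For weights of norm at most one, $\varepsilon\le1$ and $\delta$ in this range, it therefore suffices to take

$$
\sigma=C\Big(\frac{\rho\log(1/\delta)}{\varepsilon^2d}\Big)^{1/4}.
$$

Composition asks for $\sigma$ of order $\sqrt{L\log(1/\delta)}/\varepsilon$.

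The reason for the gain is that noise dominates each hidden representation. After normalization, a message is close to a vector common to all nodes plus a random vector. Averaging passes the common vector on unchanged under either graph. The edge thus moves the output in a direction that the adversary does not know. The main step of the proof bounds how much all the other nodes reveal about that direction.

**Remark 4.2 (A hidden layer is needed).** For $L=1$, take two nodes with features $e_1,-e_1$ and $W_1=s\sigma I$. The edge shifts the first preactivation of the first node from mean $s\sigma$ to mean zero, so $\mathcal E$ is of order $s^2$.

## 5 NAG on hubs and under other aggregations

The next theorem shows that Theorem 4.1 has the optimal rate and that its use of mean aggregation is essential.

**Theorem 5.1.** *Let $L\ge2$, $d\ge d_0$ and $0<s\le c_0\sqrt d$. In each case below, there are neighboring graphs and a weight matrix shared by all layers, with $s_l=s$, such that the stated bound holds for all features.*

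(i) *For mean aggregation and any $\Delta\ge1$, the graphs have maximum degree at most $\Delta$ and $\mathcal E\ge c\min\{s^2,\Delta s^4/d\}$.*

(ii) *For GCN or sum aggregation, the graphs have three nodes and $\mathcal E\ge cs^2$.*

Consequently, for mean aggregation, the supremum over graphs of maximum degree at most $\Delta$, features, and weights with all $s_l\le s$ satisfies

$$
\sup\mathcal E\asymp\min\Big\{s^2,\frac{\Delta s^4}{d}\Big\}.
$$

This gives the critical noise level $\min\{1,(\Delta/d)^{1/4}\}$ for weights of norm at most one. Once $s$ reaches $c_0\sqrt d$, the worst-case error is already exponentially small in $d$, so larger values of $s$ offer no protection.

In (i), the leaves of a hub act as repeated measurements of its hidden message. In (ii), the edge changes a row sum of $P$, and hence the size of the common vector.

## 6 SERA against NAG at the critical noise level

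We now let $d\to\infty$ and compute the leakage of individual instances. Say that an ROC curve has *separation* $\mu$ if its true positive rate is $\Phi(\Phi^{-1}(\alpha)+\mu)+o(1)$ at each false positive rate $\alpha\in(0,1)$. This is the curve of Gaussian differential privacy [14], and its AUROC is $\Phi(\mu/\sqrt2)+o(1)$. Define

$$
M=P_1P_1^\top-P_0P_0^\top,\qquad
\Sigma=\Big(1-\frac1\pi\Big)\frac{W_LW_L^\top}{\sigma^2d},\qquad K=M\otimes\Sigma .
$$

**Theorem 6.1.** *Let the graphs, features, weights and depth $L\ge3$ vary arbitrarily with $d$. Assume that the degrees are at most a fixed $\Delta$, that all $s_l\le c_0\sqrt d$, and that $s_{L-2},s_{L-1},s_L=O(d^{1/4})$.*

(i) *The optimal ROC curve has separation $\mu_*$, where*

$$
\mu_*^2=\Big(\frac12+\frac1\pi\Big)^2\sum_{\alpha<\beta}K_{\alpha\beta}^2+\frac14\sum_\alpha K_{\alpha\alpha}^2 .
$$

*It is attained by the explicit statistic (6), which ignores the features and reads only nodes within distance two of $\{u,v\}$.*

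(ii) *SERA, which thresholds the sample correlation of $H_u^{(L)}$ and $H_v^{(L)}$, has separation*

$$
\mu_{\rm SERA}=\frac{M_{uv}\|W_L\|_F^2}{2\sigma^2d^{3/2}}.
$$

The features, the depth and the earlier weights all disappear from the limit. For two nodes and $W_L=s\sigma I$, the formulas give $\mu_*\approx0.369\,s^2/\sqrt d$ and $\mu_{\rm SERA}=0.25\,s^2/\sqrt d$.

**Remark 6.2 (SERA as an auditor).** Suppose that $u,v$ have degrees $k_u-1,k_v-1$ and $t$ common neighbors in $G_0$. Since $t\le\min\{k_u,k_v\}-1$,

$$
M_{uv}=\frac{t+2}{(k_u+1)(k_v+1)}-\frac{t}{k_uk_v}>0.
$$

There are finitely many local configurations for each $\Delta$. Hence, for $W_L\neq0$ and up to factors depending only on $\Delta$,

$$
\frac{\mu_{\rm SERA}^2}{\mu_*^2}\asymp\frac{\|W_L\|_F^4}{d\,\|W_LW_L^\top\|_F^2}.
$$

The right side is bounded below when $W_L$ has bounded condition number. SERA is then within a constant factor of the optimal attack on every instance. If $W_L$ is instead a multiple of a projection onto a small fixed fraction of the coordinates, the right side equals that fraction. A suitable fraction and multiple give an optimal AUROC above $0.99$ and a SERA AUROC below $0.51$.

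## 7 Discussion and conclusion

Both explanations for the gap observed in [1] can occur. Wide networks with mean aggregation are more private than (2) shows, by a factor that we have determined up to constants. At the same time, a poorly conditioned last layer can hide real leakage from SERA. Appendix B describes the scope of these conclusions.

## References

[1] R. Wu, G. Fang, M. Zhang, Q. Pan, T. Liu, W. Wang. On provable privacy vulnerabilities of graph representations. NeurIPS, 2024. arXiv:2402.04033.

[2] V. Duddu, A. Boutet, V. Shejwalkar. Quantifying privacy leakage in graph embedding. MobiQuitous, 2020.

[3] X. He, J. Jia, M. Backes, N. Z. Gong, Y. Zhang. Stealing links from graph neural networks. USENIX Security, 2021.

[4] S. Sajadmanesh, A. S. Shamsabadi, A. Bellet, D. Gatica-Perez. GAP: Differentially private graph neural networks with aggregation perturbation. USENIX Security, 2023.

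[5] R. Wu et al. Privacy-preserving design of graph neural networks with applications to vertical federated learning. Preprint, 2023.

[6] Y. Xia, R. Liu, L. Xiong. PriDyG: Privacy-preserving dynamic graph inference with LLM-GNN collaboration. arXiv:2608.04255.

[7] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.

[8] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.

[9] Y. Zheng, C. Li, Z. Li, Q. Wang. Convergent privacy framework for multi-layer GNNs through contractive message passing. arXiv:2506.22727.

[10] C. Pierquin, A. Bellet, M. Tommasi, M. Boussard. Privacy amplification through synthetic data: Insights from linear regression. ICML, 2025.

[11] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[12] S. Janson. Random regular graphs: Asymptotic distributions and contiguity. *Combin. Probab. Comput.*, 1995.

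[13] D. Banerjee, Z. Ma. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. Preprint, 2018.

[14] J. Dong, A. Roth, W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.

[15] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[16] P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[17] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

# Appendix

## A Proofs of theorems

By homogeneity we set $\sigma=1$. Put $\phi(z)=z_+/\|z_+\|$, where $z_+=\mathrm{ReLU}(z)$. Then (1) reads

$$
Z^{(l)}=Pg^{(l-1)}W_l^\top+\xi^{(l)},\qquad H^{(l)}=Z^{(l)}_+,\qquad g_x^{(l)}=\phi(Z_x^{(l)}),
$$

and the rows of $g^{(0)}$ have norm at most one. Unmarked norms are Euclidean or Frobenius norms.

A vector $y$ is *$\tau$-subgaussian* if $\mathbb Ee^{\langle h,y\rangle}\le e^{\tau^2\|h\|^2/2}$ for all $h$. By Gaussian concentration, a centered $\tau$-Lipschitz function of a standard Gaussian vector has this property.

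### A.1 Proof of Theorem 4.1

We first study a single normalization. Let $\tilde\phi(z)=z_+/\max\{\|z_+\|,\sqrt d/4\}$. This is the projection of $4z_+/\sqrt d$ onto the unit ball, so it is $4/\sqrt d$-Lipschitz.

**Lemma A.1.** *Let $z\sim N(m,I_d)$ with $\|m\|\le\sqrt d/4$ and $d\ge d_0$.*

(a) *$\phi(z)=\tilde\phi(z)$ with probability at least $1-e^{-cd}$.*

(b) *$\phi(z)-\mathbb E\phi(z)$ is $C/\sqrt d$-subgaussian.*

(c) *For each fixed $h$, we have $\|\phi(z+h)-\phi(z)\|\le8\|h\|/\sqrt d+R$, where $R\ge0$ and $\mathbb ER\le e^{-cd}\|h\|$. In particular, the left side has mean at most $9\|h\|/\sqrt d$.*

*Proof.* For standard Gaussian $\xi$, the function $\|\xi_+\|$ is 1-Lipschitz with second moment $d/2$. Even after deleting two specified coordinates, it exceeds $\sqrt d/2$ with probability at least $1-e^{-cd}$. Thus, for each $i,j$, the event $\mathcal B=\{\|z_+\|<\sqrt d/4\}$ lies in an event of probability at most $e^{-cd}$ that is independent of $(z_i,z_j)$. This proves (a).

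For a unit vector $\theta$, part (a) gives

$$
\Pr\big(|\langle\theta,\phi(z)-\mathbb E\tilde\phi(z)\rangle|>t\big)\le2e^{-dt^2/32}+e^{-cd}\mathbf 1_{t\le2}\le3e^{-c'dt^2}.
$$

Centering gives (b).

If $z_+\ne0$, then $\|\phi(z+h)-\phi(z)\|\le2\|h\|/\|z_+\|$. We may therefore take $R=\|\phi(z+h)-\phi(z)\|\mathbf 1_{\mathcal B}$. If all $|z_i|>\|h\|$, then $z$ and $z+h$ have the same signs, and $R=0$ unless at least two coordinates are positive. Hence

$$
R\le2\cdot\mathbf 1_{\mathcal B}\Big(\sum_i\mathbf 1_{|z_i|\le\|h\|}+\|h\|\sum_{i<j}(z_i^2+z_j^2)^{-1/2}\Big).
$$

We have $\Pr(|z_i|\le\|h\|)\le\|h\|$. Also $\mathbb E(z_i^2+z_j^2)^{-1/2}\le C$, since $(z_i,z_j)$ has a bounded density in the plane. The independence noted above gives $\mathbb ER\le Cd^2e^{-cd}\|h\|$, which proves (c). ∎

Run the network on $G_0$ and $G_1$ with the same noise, and call the normalized states $g^{(l)}$ and $g'^{(l)}$. Let $k_x$ be one plus the degree of $x$ in $G_0$, and set

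$$
\|f\|_*=\sum_xk_x\|f_x\|,\qquad S_l=\|g^{(l)}-g'^{(l)}\|_*.
$$

**Lemma A.2.** *If all $s_l\le\sqrt d/18$, then for each $l\ge1$,*

$$
\mathbb ES_l\le72s_l/\sqrt d\le4,\qquad \Pr(S_l>73s_l/\sqrt d)\le e^{-cd}.
$$

*Proof.* Since $\sum_xk_x(P_0)_{xw}=k_w$, we have $\|P_0f\|_*\le\|f\|_*$. The matrix $P_1-P_0$ has nonzero rows only at $x\in\{u,v\}$, with $\ell_1$ norm $2/(k_x+1)$. The preactivations therefore satisfy

$$
\|Z^{(l)}-Z'^{(l)}\|_*\le s_l(S_{l-1}+4). \tag{3}
$$

Applying Lemma A.1(c) at each node, conditionally on earlier layers, gives

$$
S_l\le\frac{8s_l}{\sqrt d}(S_{l-1}+4)+R_l,\qquad \mathbb ER_l\le e^{-cd}s_l(\mathbb ES_{l-1}+4).
$$

Induction from $S_0=0$ proves the expectation bound and $\mathbb ER_l\le8s_le^{-cd}$.

The same recursion gives $(S_l-4)_+\le\frac12(S_{l-1}-4)_++R_l$, so $\mathbb E(S_l-4)_+\le\sqrt d\,e^{-cd}$. By Markov's inequality, $S_{l-1}\le5$ and $R_l\le s_l/\sqrt d$ outside an event of probability $9\sqrt d\,e^{-cd}$. These two inequalities imply $S_l\le73s_l/\sqrt d$. ∎

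The next lemma is the main step. It shows that two output rows can be replaced by pure noise, even when all other rows are observed.

**Lemma A.3.** *Let $P$ be a stochastic matrix with column sums at most $\rho$. Suppose $0<\rho s^2\le d$, and put $\Lambda=\rho s^4/d$. Let $y$ have independent centered rows that are $\tau$-subgaussian with $\tau=Cs/\sqrt d$, and that satisfy $\|y_w\|\le2s$ and $\mathbb E\|y_w\|^2\le s^2$.*

*Let $\mathbb P$ be the law of $Py+\xi$, with $\xi$ independent standard Gaussian noise. Let $\mathbb Q$ be the law obtained by setting rows $u,v$ of $P$ to zero. Then $F=\log(d\mathbb P/d\mathbb Q)$ satisfies*

$$
\mathbb E_{\mathbb Q}e^{\lambda F}\le e^{C\lambda^2\Lambda}\qquad\text{for }1\le|\lambda|\le c\sqrt{d/\Lambda}.
$$

*Proof.* Let $\hat y_w(z)=\mathbb E[y_w\mid Py+\xi=z]$. Differentiating the Gaussian mixture density gives

$$
\nabla_{z_x}F=\sum_wP_{xw}\hat y_w(z),\qquad x\in\{u,v\}.
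$$

*Bounding the posterior means.* Given $z$ and all other rows of $y$, the posterior of $y_w$ is its prior tilted by $\exp(\langle h,y_w\rangle-a\|y_w\|^2/2)$, where

$$
a=\sum_xP_{xw}^2\le\rho,\qquad h=\sum_xP_{xw}\Big(z_x-\sum_{w'\ne w}P_{xw'}y_{w'}\Big).
$$

Let $\bar y$ be its mean and $\mathrm{KL}$ its relative entropy with respect to the prior. By Jensen's inequality, the normalizing constant is at least $e^{-as^2/2}$. The variational formula for relative entropy gives $\mathrm{KL}\ge\langle t,\bar y\rangle-\tau^2\|t\|^2/2$ for every $t$. Together these yield

$$
\frac{\|\bar y\|^2}{2\tau^2}\le\mathrm{KL}\le\langle h,\bar y\rangle+\frac{as^2}2 .
$$

Thus $\|\bar y\|\le2\tau^2\|h\|+\tau s\sqrt\rho$. Averaging over the other rows of $y$, we obtain for every $z$

$$
\|\hat y_w(z)\|\le2\tau^2\Big(\Big\|\sum_xP_{xw}z_x\Big\|+2s\rho\Big)+\tau s\sqrt\rho .
$$

Under $\mathbb Q$, we have $\|\sum_xP_{xw}z_x\|\le2s\rho+\sqrt{\rho q_w}$ with $q_w\sim\chi_d^2$. Since $s\rho\le\sqrt{\rho d}$, it follows that $\|\hat y_w\|^2\le C\Lambda(1+q_w/d)$.

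Write $\nabla$ for the gradient in $(z_u,z_v)$. Then $\|\nabla F\|^2\le\sum_w(P_{uw}+P_{vw})\|\hat y_w\|^2$, and the coefficients sum to two. Jensen's inequality and the chi-square moment generating function give

$$
\mathbb E_{\mathbb Q}e^{t\|\nabla F\|^2}\le e^{Ct\Lambda},\qquad0\le t\le cd/\Lambda. \tag{4}
$$

*From the gradient to $F$.* Let $\mathbb E'$ be expectation under $\mathbb Q$ given the rows of $z$ other than $u,v$. Then $(z_u,z_v)$ is standard Gaussian. Also $\mathbb E'e^F=1$, because the other rows have the same law under $\mathbb P$ and $\mathbb Q$. The Maurey–Pisier inequality [15], valid for Lipschitz functions of a standard Gaussian vector, states that

$$
\mathbb E'e^{\lambda(F-\mathbb E'F)}\le\Psi_\lambda:=\mathbb E'e^{\pi^2\lambda^2\|\nabla F\|^2/8}.
$$

Taking $\lambda=1$ and using Jensen's inequality gives $-\log\Psi_1\le\mathbb E'F\le0$. For $|\lambda|\ge1$, we conclude that

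$$
\mathbb E'e^{\lambda F}\le\Psi_\lambda\Psi_1^{|\lambda|}\le\Psi_\lambda^2\le\Psi_{2\lambda}.
$$

Now take expectations and apply (4). ∎

*Proof of the theorem.* We may assume $s>0$. Call two laws *close* if their total variation distance is at most $C\sqrt\Lambda$ and they are $(\varepsilon(t),e^{-t})$-indistinguishable for all $1\le t\le cd$, with $\varepsilon(t)=C(\Lambda+\sqrt{\Lambda t})$. Closeness is preserved by mixing and by post-processing. We use three further facts, recalling that $\Lambda\le c_0^2d$.

1. *The laws in Lemma A.3 are close.* Apply Markov's inequality to $\mathbb P(F>\varepsilon)$ and $\mathbb Q(F<-\varepsilon)$ with $\lambda=\pm(2+\sqrt{t/\Lambda})$. For total variation, use Pinsker's inequality and $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log\mathbb E_{\mathbb Q}e^{2F}$.

2. *Small shifts give close laws.* Suppose $(m,m')$ is independent of $\xi$, with $\mathbb E\|m-m'\|\le C\sqrt\Lambda$ and $\Pr(\|m-m'\|>C\sqrt\Lambda)\le e^{-cd}$. Then $m+\xi$ and $m'+\xi$ are close. Indeed, a fixed shift of length $r$ has total variation at most $r$ and is $(r^2/2+r\sqrt{2t},e^{-t}/2)$-indistinguishable.

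3. *Closeness is transitive, with adjusted constants.* Two steps at parameter $t'$ give $(2\varepsilon(t'),2e^{\varepsilon(t')-t'})$. Since $\varepsilon(t')\le C'\Lambda+t'/2$, it suffices to take $t'=2(t+C'\Lambda+1)$.

If $\rho s^2>d$, then $\Lambda=s^2$, and $Z^{(L)},Z'^{(L)}$ are close by (3), Lemma A.2 and fact 2.

Suppose $\rho s^2\le d$. Write $g=g^{(L-1)}$, $g'=g'^{(L-1)}$ and $W=W_L$. Let $\bar g$ be the mean of $g$ given the noise up to layer $L-2$, and put $y=(g-\bar g)W^\top$. Compare

$$
Z^{(L)}=P_0\bar gW^\top+P_0y+\xi^{(L)}\quad\text{with}\quad Z''=P_0\bar gW^\top+P_1y+\xi^{(L)}.
$$

Under this conditioning, $y$ satisfies the assumptions of Lemma A.3, by Lemma A.1(b). The matrices $P_0$ and $P_1$ give the same $\mathbb Q$. Hence $Z^{(L)}$ and $Z''$ are close. Next,

$$
Z''-Z'^{(L)}=(P_0-P_1)\bar gW^\top+P_1(g-g')W^\top .
$$

By Lemma A.1(c), every row of $\bar g$ is within $9s/\sqrt d$ of the common vector $\mathbb E\phi(\xi)$. The rows of $P_0-P_1$ sum to zero, so the first term has norm at most $18s^2/\sqrt d$. Column $w$ of $P_1$ sums to at most $2k_w$, so the second term has norm at most $2sS_{L-1}$. By Lemma A.2 and fact 2, $Z''$ and $Z'^{(L)}$ are close.

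In both cases the two laws of $H^{(L)}$ are therefore close, which proves the indistinguishability claim. For small $\Lambda$, we get $\mathcal E\le2\,\mathrm{TV}^2\le C\Lambda$. For $\Lambda$ bounded below, taking $t=1$ gives $1-\mathrm{TV}\ge(1-e^{-1})e^{-\varepsilon(1)}$, so $\mathcal E\le\varepsilon(1)+1\le C\Lambda$. ∎

### A.2 Proof of Theorem 5.1

**Lemma A.4.** *Let $k$ be odd, and let $\omega_1,\dots,\omega_k$ be independent signs with nonnegative means, at least $\gamma k$ of which are at least $\beta$. Then their majority has mean at least $c\gamma\min\{1,\beta\sqrt k\}$.*

*Proof.* By monotonicity, we may give the selected signs mean $t$ and the others mean zero. Increase $t$ from $0$ to $\min\{\beta,1/(2\sqrt k)\}$. The derivative of the majority's mean with respect to $\mathbb E\omega_i$ is the probability that the other signs tie.

At $t=0$ this probability is at least $c/\sqrt k$, and each sign remains uniform given a tie. By Jensen's inequality, the density $\prod(1+t\omega_j)$ over the selected $j\ne i$ averages at least $(1-t^2)^{k/2}\ge1/2$ on ties. The derivative in $t$ is thus at least $c\gamma\sqrt k$ throughout. ∎

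In both parts of the theorem, let $\Lambda$ be the claimed rate. It suffices to show

$$
\mathrm{TV}\ge c\min\{1,\sqrt\Lambda\}\quad\text{and}\quad1-\mathrm{TV}\le Ce^{-c\Lambda}, \tag{5}
$$

because $\mathcal E\ge\max\{\mathrm{TV}^2,-\log(2(1-\mathrm{TV}))\}$.

*Proof of (i).* Let $r$ be the largest odd integer at most $d/3$. In every layer use

$$
(Wg)_i=\frac s{\sqrt2}(g_{r+i}-g_{2r+i})\quad(i\le r),\qquad (Wg)_i=0\quad(i>r).
$$

This matrix has norm $s$. For $\Delta\ge2$, let $G_0$ consist of an isolated node $v$ and a star with center $u$ and leaf set $U$, where $|U|$ is the largest odd integer below $\Delta$. For $\Delta=1$, use two isolated nodes $u,v$ and put $U=\{u\}$. From $H^{(L)}$ the adversary computes

$$
\omega_i=\operatorname{sgn}(Z^{(L)}_{v,i})\cdot\operatorname{sgn}\sum_{x\in U}\operatorname{sgn}(Z^{(L)}_{x,i}),\qquad i\le r .
$$

Coordinates above $r$ of each preactivation are pure noise. Condition on all hidden-layer noise except the order within each pair $(\xi^{(L-1)}_{x,r+i},\xi^{(L-1)}_{x,2r+i})$. Then $(Wg_x^{(L-1)})_i=\pm a_{x,i}$, with fixed $a_{x,i}\ge0$ and independent uniform signs. The $\omega_i$ are conditionally independent. Under $G_0$ they are uniform, since $v$ is isolated.

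Under $G_1$, call $i$ *good* if $a_{u,i}\ge s/(3\sqrt d)$, $a_{v,i}\le1$, and $a_{x,i}\le1$ for at least half of $x\in U$. With probability at least $1-e^{-cd}$, we have $\|Z_u^{(L-1)}\|\le2\sqrt d$, and a constant fraction of the pairs at $u$ have positive parts differing by at least one. These pairs satisfy the first condition. Since $\sum_ia_{x,i}^2\le s^2$ for every $x$, the other conditions exclude at most $3s^2\le3c_0^2d$ indices. So at least $cd$ indices are good, with probability at least $1-e^{-cd}$.

Let $\Delta\ge2$, and suppose by symmetry that the sign of $u$'s message in coordinate $i$ is positive. The signs of $Z^{(L)}_{x,i}$, for $x\in U\cup\{v\}$, are then independent with means

$$
\Phi\Big(\frac{a_{x,i}+a_{u,i}}2\Big)-\Phi\Big(\frac{a_{x,i}-a_{u,i}}2\Big)\ge0 .
$$

This mean is at least $cs/\sqrt d$ when $i$ is good and $a_{x,i}\le1$. By Lemma A.4, every $\omega_i$ has nonnegative mean, and good indices have mean at least

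$$
c\frac s{\sqrt d}\min\Big\{1,s\sqrt{\frac\Delta d}\Big\}=c\sqrt{\frac\Lambda d}.
$$

For $\Delta=1$, both nodes receive the same average, which has absolute value at least $a_{u,i}/2$ with probability at least one half. Hence $\mathbb E\omega_i\ge\frac12(2\Phi(a_{u,i}/2)-1)^2$, and the same conclusion holds.

Applying Lemma A.4 to the majority of the $\omega_i$ gives the first bound in (5). For the second, threshold $\sum_i\omega_i$ at a small multiple of $\sqrt{\Lambda d}$. By Hoeffding's inequality, the errors sum to at most $2e^{-c\Lambda}+e^{-cd}$. ∎

*Proof of (ii).* Let $G_0$ consist of an edge $wu$ and an isolated node $v$. Adding $uv$ changes the sum of row $v$ of $P$ from $1$ to $1/2+1/\sqrt6$ for GCN aggregation, and from $1$ to $2$ for sum aggregation.

Take $W=se_1\mathbf 1^\top/\sqrt d$. The conditional means of all preactivations have norm at most $3c_0\sqrt d$. For small $c_0$, Gaussian concentration shows that all three numbers $\langle\mathbf 1,g_x^{(L-1)}\rangle/\sqrt d$ lie within $0.01$ of $1/\sqrt\pi$, except with probability $e^{-cd}$. The conditional mean of $Z^{(L)}_{v,1}$ then lies in one of two positive intervals, according to the graph, and the intervals are separated by $2cs$.

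Threshold $H^{(L)}_{v,1}$ in the middle of this gap. Each error probability is at most $(1-e^{-cd})\Phi(-cs)+e^{-cd}\Phi(3s)$. This gives (5) with $\Lambda=s^2$. ∎

### A.3 Proof of Theorem 6.1

We need two lemmas of a standard kind, whose proofs we include.

**Lemma A.5.** *Fix $r$. For $\alpha\le N$, let $(\zeta^1_\alpha,\dots,\zeta^r_\alpha,\chi_\alpha)$ be independent centered vectors with uniformly bounded fourth moments. Let $K^1,\dots,K^r$ be symmetric matrices of operator norm $O(N^{-1/2})$. If the variance of*

$$
\sum_p\sum_{\alpha<\beta}K^p_{\alpha\beta}\zeta^p_\alpha\zeta^p_\beta+N^{-1/2}\sum_\alpha\chi_\alpha
$$

*converges, then this sum converges to a centered normal law with the limiting variance.*

*Proof.* Reveal the vectors in order. Each martingale increment has fourth moment $O(N^{-2})$, which gives the Lindeberg condition.

The strictly triangular part of $K^p$ has operator norm $O(N^{-1/2}\log N)$, as one sees by splitting the triangle into dyadic blocks. The sum of the conditional variances is therefore a constant plus linear and quadratic forms in the $\zeta$'s, whose coefficient arrays have Euclidean norm $O(N^{-1/2}\log N)$. Its variance tends to zero, so it converges in probability to the limiting variance. These are the two hypotheses of the martingale central limit theorem [16, Corollary 3.1]. ∎

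Sums of this form are closed under linear combinations, so the lemma also gives joint normality.

**Lemma A.6.** *Let $\mathcal L=d\mathbb P/d\mathbb Q$ for a sequence of pairs of laws. Suppose that $T\Rightarrow N(0,\nu^2)$ under $\mathbb Q$, that $T\Rightarrow N(\nu^2,\nu^2)$ under $\mathbb P$, and that $\mathbb E_{\mathbb Q}\mathcal L^2\to e^{\nu^2}$. Then $\log\mathcal L=T-\nu^2/2+o_{\mathbb Q}(1)$, and $\mathcal L^2$ is uniformly integrable.*

*Proof.* Let $f_R(t)=\min\{R,e^{t-\nu^2/2}\}$ and $Y\sim N(0,\nu^2)$. Then

$$
\mathbb E_{\mathbb Q}(\mathcal L-f_R(T))^2=\mathbb E_{\mathbb Q}\mathcal L^2-2\mathbb E_{\mathbb P}f_R(T)+\mathbb E_{\mathbb Q}f_R(T)^2\to\mathbb E(f_\infty(Y)-f_R(Y))^2 .
$$

The limit vanishes as $R\to\infty$, which gives both claims. ∎

We also use Le Cam's third lemma [17, Example 6.7]. In the setting of Lemma A.6, it says that if $(S,T)$ is asymptotically jointly normal under $\mathbb Q$, then $S$ is asymptotically normal under $\mathbb P$, with the same variance and with its mean shifted by the limiting covariance of $S$ and $T$.

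*Proof of the theorem.* Implicit constants may depend on $\Delta$ and on the assumed $O(d^{1/4})$ bounds. By passing to subsequences, we may assume that the bounded deterministic quantities below converge.

**Step 1: reduction to boundedly many nodes.** By Lemma A.2, $\mathbb ES_{L-3}\le4$. Feed $g^{(L-3)}$ instead of $g'^{(L-3)}$ into the last three layers on $G_1$. Two applications of Lemma A.1(c) show that the final preactivation changes by $O(s_{L-2}s_{L-1}s_L/d)=o(1)$ in expected norm. The change is independent of the last noise, so it costs $o(1)$ in total variation. Both networks now start their last three layers from the same state. Renumber these layers $1,2,3$.

Let $B_r$ be the set of nodes within distance $r$ of $\{u,v\}$. Replace $\phi$ by $\tilde\phi$ on $B_8$ in layers 1 and 2, which costs $o(1)$ by Lemma A.1(a). Reveal to the adversary the starting state and the noise of layers 1 and 2 outside $B_4$, and condition on them. All estimates below are uniform in the revealed values.

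The output rows outside $B_6$ are now independent of the others and have the same law under both graphs, so we discard them. Under $G_j$, the remaining preactivations are

$$
Z=b^j+y^j+\xi,
$$

where $b^j$ is deterministic and $y^j$ is centered. Both have norm $O(d^{1/4})$. As a Lipschitz function of the unrevealed noise, $y^j$ is $O(d^{-1/4})$-subgaussian.

**Step 2: the means agree.** Outside $B_2$, the rows of $b^0$ and $b^1$ coincide. Put $m_0=\mathbb E\tilde\phi(\xi)$. For $w\in B_3$, write $Z_w^{(2)}=W_2m_0+f+\xi_w^{(2)}$. All neighbors of $w$ lie in $B_4$. Hence $\|\mathbb Ef\|\le4s_1s_2/\sqrt d=O(1)$, $\|f\|=O(d^{1/4})$, and $f-\mathbb Ef$ is $O(d^{-1/4})$-subgaussian.

The likelihood ratio of $f+\xi$ against $\xi$ has second moment $\mathbb Ee^{\langle f,f'\rangle}$, where $f'$ is an independent copy. Applying the subgaussian bound to $f$ and then to $f'$ shows that this is $O(1)$. In every unit direction, $\tilde\phi(W_2m_0+\xi)$ has variance at most $16/d$. Cauchy–Schwarz therefore gives

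$$
\|\mathbb Eg_w^{(2)}-\mathbb E\tilde\phi(W_2m_0+\xi)\|=O(d^{-1/2}).
$$

Thus every row of $b^j$ in $B_2$ is within $O(d^{-1/4})$ of $b^\circ=W_3\,\mathbb E\tilde\phi(W_2m_0+\xi)$. At a further cost of $o(1)$, we take $b^0=b^1=b$, with all rows in $B_2$ equal to $b^\circ$. Let $\mathbb P_j$ be the resulting laws of $Z$, and let $\mathbb Q$ be the law of $b+\xi$.

**Step 3: the likelihood ratio before the last ReLU.** Fix $j$ and write $y=y^j$. Define

$$
\eta_w=\sqrt{2/d}\,\big((\xi_w^{(2)})_+-\mathbb E(\xi_w^{(2)})_+\big),\qquad \tilde y_x=\sum_{w\in B_4}(P_j)_{xw}W_3\eta_w .
$$

The entries of $\eta$ are independent with variance $(1-1/\pi)/d$. Each relevant $g_w^{(2)}$ is within $4s_2/\sqrt d$ of $\tilde\phi(\xi_w^{(2)})$. The latter is constant for $w\notin B_4$, and it is within $O(d^{-1/2})$ of $\sqrt{2/d}\,(\xi_w^{(2)})_+$ in $L^2$ for $w\in B_4$. Hence $\mathbb E\|y-\tilde y\|^2=O(1)$.

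View matrices as vectors indexed by $\alpha=(x,i)$, and let $K_j=\operatorname{Cov}(\tilde y)$. Then $\|K_j\|_{\rm op}=O(d^{-1/2})$. The columns of $P_0$ and $P_1$ agree outside $B_1$, so $K_1-K_0=K$, which is supported on the nodes of $B_2$. Put

$$
T_j=\tfrac12\big((Z-b)^\top K_j(Z-b)-\operatorname{tr}K_j\big),\qquad\nu_j^2=\lim\tfrac12\operatorname{tr}K_j^2 .
$$

We check the hypotheses of Lemma A.6. Under $\mathbb Q$, Lemma A.5 gives $T_j\Rightarrow N(0,\nu_j^2)$.

Under $\mathbb P_j$, the statistic gains the terms $\xi^\top K_jy+\frac12y^\top K_jy$. The first is $O_p(d^{-1/4})$. The second is $\frac12\tilde y^\top K_j\tilde y+O_p(d^{-1/4})$, and this quadratic form has mean $\frac12\operatorname{tr}K_j^2$ and variance $O(1/d)$. So $T_j\Rightarrow N(\nu_j^2,\nu_j^2)$.

Finally, $\mathcal L_j=d\mathbb P_j/d\mathbb Q$ has second moment $\mathbb Ee^{\langle y,y'\rangle}$, where primes denote independent copies. The difference

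$$
\langle y,y'\rangle-\langle\tilde y,\tilde y'\rangle=\langle y-\tilde y,y'\rangle+\langle\tilde y,y'-\tilde y'\rangle
$$

has second moment $O(d^{-1/2})$. Lemma A.5, applied to the entries of $\sqrt d\,(\eta,\eta')$, gives $\langle\tilde y,\tilde y'\rangle\Rightarrow N(0,2\nu_j^2)$. Subgaussianity gives $\mathbb Ee^{2\langle y,y'\rangle}=O(1)$. Hence $\mathbb E_{\mathbb Q}\mathcal L_j^2\to e^{\nu_j^2}$, and Lemma A.6 yields

$$
\log\mathcal L_j=T_j-\nu_j^2/2+o_{\mathbb Q}(1).
$$

Since the second moments are bounded, $o_{\mathbb Q}(1)$ terms are also $o_{\mathbb P_j}(1)$.

**Step 4: the last ReLU.** The likelihood ratio of $H=Z_+$ is $\bar{\mathcal L}_j=\mathbb E_{\mathbb Q}[\mathcal L_j\mid H]$. Define the entrywise transforms

$$
\zeta_\alpha=\mathbb E_{\mathbb Q}[Z_\alpha-b_\alpha\mid H_\alpha],\qquad\chi_\alpha=\mathbb E_{\mathbb Q}[(Z_\alpha-b_\alpha)^2-1\mid H_\alpha].
$$

Then $\bar T_j=\mathbb E_{\mathbb Q}[T_j\mid H]$ equals $\sum_{\alpha<\beta}(K_j)_{\alpha\beta}\zeta_\alpha\zeta_\beta+\frac12\sum_\alpha(K_j)_{\alpha\alpha}\chi_\alpha$. Let $\bar\nu_j^2$ be its limiting variance.

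Under $\mathbb Q$, let $Z^\dagger$ be a conditionally independent copy of $Z$ given $H$. The pairs $(Z_\alpha,Z^\dagger_\alpha)$ are independent across $\alpha$. By Lemma A.5, the variables $T_j(Z),T_j(Z^\dagger),\bar T_j$ are asymptotically jointly normal, and all three pairwise covariances tend to $\bar\nu_j^2$. Uniform integrability of $\mathcal L_j^2$ gives

$$
\mathbb E_{\mathbb Q}\bar{\mathcal L}_j^2=\mathbb E\,\mathcal L_j(Z)\mathcal L_j(Z^\dagger)\to e^{\bar\nu_j^2}.
$$

Le Cam's third lemma gives $\bar T_j\Rightarrow N(\bar\nu_j^2,\bar\nu_j^2)$ under $\mathbb P_j$, so Lemma A.6 applies again. The log-likelihood ratio between the two graphs is therefore $\bar T-(\bar\nu_1^2-\bar\nu_0^2)/2+o_p(1)$, where

$$
\bar T=\bar T_1-\bar T_0=\sum_{\alpha<\beta}K_{\alpha\beta}\zeta_\alpha\zeta_\beta+\frac12\sum_\alpha K_{\alpha\alpha}\chi_\alpha . \tag{6}
$$

The moments $\mathbb E_{\mathbb Q}\zeta_\alpha^2$ and $\mathbb E_{\mathbb Q}\chi_\alpha^2$ are bounded continuous functions of $b_\alpha$. At $b_\alpha=0$, they equal $\frac12+\frac1\pi$ and $1$, since a standard normal conditioned to be negative has mean $-\sqrt{2/\pi}$ and second moment one.

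For each fixed $t>0$, only $O(\sqrt d)$ entries satisfy $|b_\alpha|>t$, and each row of $K_j$ has squared norm $O(1/d)$. All limiting variances and covariances can thus be computed at $b=0$. In particular, they do not depend on the revealed values, and $\operatorname{Var}_{\mathbb Q}\bar T=\mu_*^2+o(1)$.

By Le Cam's third lemma, the log-likelihood ratio is asymptotically $N(-\mu_*^2/2,\mu_*^2)$ under $G_0$ and $N(\mu_*^2/2,\mu_*^2)$ under $G_1$. The Neyman–Pearson lemma gives optimal separation $\mu_*$ for the adversary with the revealed values. But (6) uses only $K$, $b^\circ$ and the rows of $H$ in $B_2$, so the original adversary attains the same curve. This proves (i).

**Step 5: SERA.** Under $\mathbb Q$, write $H_x=\psi+e_x$ for $x\in\{u,v\}$, where $\psi_i=\mathbb E(b_i^\circ+\xi_i)_+$. After subtracting its coordinate average, $\psi$ has norm at most $\|b^\circ\|=O(d^{1/4})$.

Let $\gamma=\frac12(1-\frac1\pi)$, the variance of the positive part of a standard normal. The denominator of the sample correlation is $\gamma d(1+o_p(1))$. Expanding the numerator gives

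$$
\sqrt d\,\mathrm{corr}(H_u,H_v)=a_d+\frac1{\gamma\sqrt d}\sum_ie_{u,i}e_{v,i}+o_p(1),
$$

with $a_d$ deterministic and bounded. The middle term has limiting variance one, and it is asymptotically jointly normal with $T_0,T_1$ by Lemma A.5. Since $\mathbb E[\xi_i(b_i^\circ+\xi_i)_+]=\Phi(b_i^\circ)$, its covariance with $T_1-T_0$ is

$$
\frac{M_{uv}}{\gamma\sqrt d}\sum_i\Sigma_{ii}\Phi(b_i^\circ)^2=\frac{M_{uv}\operatorname{tr}\Sigma}{4\gamma\sqrt d}+o(1)=\mu_{\rm SERA}+o(1).
$$

Le Cam's third lemma proves (ii). ∎

## B Discussions and limitations

As in [1, Theorem 6.1], the weights are the same under both graphs, so the results concern inference and do not cover training. They apply to one release of the last layer. Repeated releases require composition, and the gain depends on keeping the hidden layers secret.

The paper is theoretical and makes no claim about predictive accuracy. The constants in Theorem 4.1 are not optimized, and Theorem 6.1 gives no rate of convergence. Our ROC curves describe the test for one fixed edge, whereas the experiments in [1] pool many node pairs. The corresponding rates for attention and max pooling are not determined here.
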